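# When Agreement Certifies Accuracy in Sequential Estimation over Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents in a network estimate overlapping subsets of parameters from independent data, while an adaptive strategy decides who measures and when to stop. If the final estimates agree to within $\delta$, are they within $O(\delta)$ of the truth? This paper answers the question as $\delta\to0$, for asymptotically linear estimators with finite third moments and nonsingular covariances, after an initial sample of asymptotically negligible size. Repeatedly delete any agent that shares at most two parameters with the remaining agents. If a surviving agent observes a parameter, the probability of an error above $L\delta$ decays polynomially in $L$ under every strategy. For any other parameter and any $L$, some strategy produces agreement together with such an error, with probability arbitrarily close to one. For general linear observations, the paper characterizes the quantities that are certified for all covariances, and shows that the worst tail exponent over covariances is an explicit integer. The main tool extends the spectral balancing theorem of Eldan, Nazarov and Peres to singular matrices. It also determines which subspaces can carry the steps of a recurrent adaptive random walk with finite third moments.**

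## I. INTRODUCTION

Sensor networks, power grids and groups of laboratories often measure the same quantities several times over. When independent agents report nearly equal values, those values are trusted. The appeal of this reasoning is that agreement can be read from the reports, whereas accuracy depends on noise levels and sample sizes that may be unknown. The reasoning becomes doubtful when the data decide who measures next, because the estimates can then be steered toward one another.

Sihag, Heydari and Tajer [1] formulated controlled sequential estimation for agents with overlapping parameters. They set two goals: the estimates should be reliable, and they should be consistent across agents. This paper determines when the second goal implies the first under *every* control policy and stopping rule. Under the assumptions of Section II, and as the tolerance for disagreement tends to zero, the results are as follows.

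1. Every network has a *core*, found by a peeling procedure. Agreement certifies each quantity that the core can estimate, with constants that depend on the covariances only through their condition numbers. For any other quantity the certificate fails completely for some covariances. When agents observe subsets of parameters, it fails for all covariances (Theorem 1).
2. The worst tail exponent of the error, over all covariances, is given by an exact formula. Each consistency check contributes one degree of freedom, and each separately controlled agent removes two (Theorem 2).
3. A dimension condition on subspaces is necessary and sufficient for all covariance matrices with those ranges to be simultaneously spectrally balanced (Theorem 3). This yields a classification of the supports of recurrent adaptive random walks (Theorem 4).

The theory of sequential estimation initiated in [2] was extended to controlled sampling in [3]–[6]. Those procedures stop according to a posterior risk or an information matrix, and so rely on a noise model. The network stopping certificates of [7] are also based on the measurement model. Stopping rules that use consistent variance estimates are justified in [8], and rules that use the spread of a few batch estimates are studied in [9]. If all data streams are extended in lockstep, their disagreement is a single random walk, which is transient once it has three dimensions. That situation is the one-agent case of Theorem 1. When the agents are controlled separately, failures cascade through the network, and no total number of checks is sufficient.

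The closest mathematical work concerns walks whose step law is chosen adaptively. Peres, Popov and Sousi [10] proved transience under a trace condition on the covariances, and constructed recurrent walks from $d$ laws in $\mathbb R^d$. Eldan, Nazarov and Peres [11] proved that for $d\ge3$, any $d-1$ *nonsingular* covariances satisfy the trace condition in a suitable basis. In a network each agent affects only a few checks, so the relevant covariances are singular and [11] does not apply. The Lyapunov function used below comes from [10], and the use of nearly degenerate covariances for converses comes from [10], [11]. The count of two dimensions per time parameter is classical for additive Brownian motion [12].

## II. MODEL AND FORMULATION

### A. Data Model

The agents are indexed by $\mathcal U\triangleq\{1,\dots,K\}$, and the unknown vector $X\in\mathbb R^m$ is fixed. In a Bayesian model, all statements are conditional on $X$. Agent $i$ estimates $H_iX\in\mathbb R^{d_i}$, where the known matrices $H_i$ stack into a matrix $H$ of rank $m$. In the *subset model* of [1], each $H_i$ selects a subset of the coordinates.

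The data streams of different agents are independent. After $n$ measurements, agent $i$ holds an estimate $\hat\theta_i(n)=H_iX+e_i(n)$, computed from its own data, with

$$e_i(n)=\bar\xi_i(n)+O(n^{-2/3})\ \text{ a.s.},\qquad \bar\xi_i(n)\triangleq\frac1n\sum_{s=1}^n\xi_i(s).\tag{1}$$

The $\xi_i(s)$ are i.i.d. and centered, with finite third moment and covariance $\Sigma_i\succ0$. Each $\xi_i(n)$ is independent of the history formed by the agent's earlier measurements and earlier $\xi_i(s)$. This covers sample means. Under the usual smoothness conditions it also covers local maximum likelihood estimates and local posterior means in nonlinear models.

### B. Problem Formulation

When agent $i$ has taken $n_i$ measurements, the *disagreement* is

$$D\triangleq\min_{x\in\mathbb R^m}\max_{i\in\mathcal U}|\hat\theta_i(n_i)-H_ix|,\tag{2}$$

and $\hat X$ denotes a minimizer. In the subset model, the fusion rule [1, (9)] takes weighted averages of the local estimates and shrinks their differences by fixed factors. Its outputs are therefore within $D$ of $\hat X$ in each coordinate, and their consistency cost in [1, (5)] is comparable to $D^2$.

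Fix a tolerance $\delta$ and an initial sample size $n_0=n_0(\delta)$ with

$$\delta^{3/2}n_0\to\infty,\qquad\delta^2n_0\to0\qquad(\delta\to0).\tag{3}$$

Thus $n_0$ is negligible compared with the $\delta^{-2}$ measurements that accuracy $\delta$ requires. A *strategy* takes $n_0$ measurements from each agent. It then selects one agent at a time, using all past data and independent randomization. It may stop at any time at which $D\le\delta$, and it must stop almost surely. For $a\in\mathbb R^m\setminus\{0\}$, define

$$p_a(L)\triangleq\limsup_{\delta\to0}\ \sup_{\text{strategies}}\ \mathbb P\big(|a^T(\hat X-X)|>L\delta\big).\tag{4}$$

**Definition 1.** *Agreement certifies $a^TX$ if $p_a(L)\to0$ as $L\to\infty$.*

The upper bounds below hold even for strategies that know $X$. The strategies behind the lower bounds need only the $H_i$, the $\Sigma_i$ and the reported estimates. Throughout, $C$ and $c$ denote positive constants that may change from line to line.

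### C. Checks and the Core

For $A\subseteq\mathcal U$, let $H_A$ stack the $H_i$ with $i\in A$. The set $A$ *determines* $a$ if $a^T$ lies in the row space of $H_A$.

A *check* of $A$ is a family $(w_i)_{i\in A}$ with $\sum_iH_i^Tw_i=0$. Its value $\sum_iw_i^T\hat\theta_i=\sum_iw_i^Te_i$ is observable. The checks of $A$ form a space of dimension

$$\rho(A)\triangleq\sum_{i\in A}d_i-\operatorname{rank}H_A.$$

Let the rows of $Q^A=[Q_i^A]_{i\in A}$ be a basis of this space. For $S\subseteq A$, the checks that vanish on $S$ are those of $A\setminus S$. Hence

$$r_A(S)\triangleq\rho(A)-\rho(A\setminus S)=\dim\sum_{i\in S}\operatorname{ran}Q_i^A.\tag{5}$$

Because rank is submodular, $r_A(S)$ is nondecreasing in $A$.

Let $e$ stack the errors $e_i$. Both $D$ and $|Q^{\mathcal U}e|$ are seminorms of $e$ with kernel $\operatorname{ran}H$, so they are comparable. Put $\ell(e)\triangleq a^TH^+e$, where $H^+$ is a left inverse of $H$. Since $|H_i(\hat X-X)-e_i|\le D$ for all $i$,

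$$|a^T(\hat X-X)-\ell(e)|\le C_0D,\tag{6}$$

$$|a^T(\hat X-X)|\le C\big(D+\max_{i\in A}|e_i|\big)\quad\text{if $A$ determines $a$}.\tag{7}$$

Call $A$ *robust* if

$$r_A(\{i\})\ge3\ \text{ for all }i\in A,\qquad r_A(S)>|S|\ \text{ for all nonempty }S\subseteq A.\tag{8}$$

The empty set is robust. The *peeling procedure* starts from $A=\mathcal U$ and removes blocks until $A$ is robust. A block is a single agent violating the first condition, if there is one. Otherwise it is an inclusion-minimal set violating the second. The final set is the *core*.

**Lemma 1.** *The core contains every robust set, so it does not depend on the order of removal. In the subset model, every block is a single agent that shares at most two parameters with the other remaining agents.*

*Proof.* Let $A'\subseteq A$ be robust. By monotonicity, $r_A(\{i\})\ge3$ for $i\in A'$. Suppose a block $S$ of the second kind meets $A'$, and put $T=S\setminus A'$. Minimality gives $r_A(T)\ge|T|$, so

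$$r_A(S)=r_A(T)+r_{A\setminus T}(S\cap A')>|T|+|S\cap A'|=|S|.$$

This is a contradiction. Thus no member of $A'$ is ever removed.

In the subset model, let $s_j(A)$ count the observers of $X_j$ in $A$. Then

$$r_A(S)=\sum_{j:\,s_j(A)\ge2}\min\{s_j(S),s_j(A)-1\}\ge\frac12\sum_{i\in S}r_A(\{i\}).$$

In particular, $r_A(\{i\})$ counts the shared parameters of agent $i$, and the first condition in (8) implies the second. ∎

We also use the defect form of Rado's theorem [13, Sec. 11.2]. For subspaces $(V_i)_{i\in S}$, write $V_T=\sum_{i\in T}V_i$. The largest number of independent vectors that can be chosen, with at most $b$ taken from each $V_i$, is

$$\min_{T\subseteq S}\big(\dim V_T+b\,|S\setminus T|\big).\tag{9}$$

Consequently, if $S$ is a minimal nonempty set with $\dim V_S\le b|S|$, then $V_S$ has a basis with at most $b$ vectors from each $V_i$.

## III. SEQUENTIAL DECISION RULES

This section constructs strategies that reach agreement while some agents have very little data.

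### A. Design in the Gaussian Limit

Measure errors in units of $\delta$ and sample sizes in units of $\delta^{-2}$. The errors then become

$$y_i(t)\triangleq W_i(t)/t,$$

where the $W_i$ are independent Brownian motions with covariances $\Sigma_i$. Define $D$ in this model by putting $y_i(t_i)$ in place of $\hat\theta_i(n_i)$ in (2).

A *limit rule* consists of finitely many runs, each advancing one agent to a stopping time. Its final times $t_i$ lie in a fixed compact subset of $(0,\infty)$. It must be *invariant*: adding $H_ix$ to every $y_i$, with a common $x$, does not change its decisions. Rules that use only values of checks and increments of the $y_i$ are invariant.

**Lemma 2.** *Suppose $B$ does not determine $a$. Suppose a limit rule always ends with $t_i\le\tau$ for all $i\notin B$, and ends with $D<1$ with probability at least $\pi$. Then*

$$p_a(L)\ge\pi\,\mathbb P\big(|G|>c_0\sqrt\tau\,(L+C_0)\big),\tag{10}$$

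*where $G$ is standard normal and $c_0$ does not depend on the rule, $\tau$ or $L$.*

*Proof.* Choose $x$ with $H_Bx=0$ and $a^Tx=1$. Put $c_0^2=\sum_i(H_ix)^T\Sigma_i^{-1}H_ix$ and

$$\Xi=\frac1{\tau c_0^2}\sum_i(H_ix)^T\Sigma_i^{-1}W_i(\tau)\sim\mathcal N\Big(0,\frac1{\tau c_0^2}\Big).$$

The variable $\Xi$ is uncorrelated with $y_i(t)-\Xi H_ix$ for $t\le\tau$, and for all $t$ if $i\in B$. It is therefore independent of these processes. By invariance, the final times and $D$ are functions of these processes, and $\ell(y)$ equals $\Xi$ plus such a function. Shifting a centered Gaussian can only increase its probability of leaving a symmetric interval. Hence the event

$$\{D<1,\ |\ell(y)|>L+C_0\}\tag{11}$$

has probability at least the right side of (10).

It remains to implement the rule with actual measurements. Fix a mesh $h$ and a finite grid $h,2h,\dots$ covering the times used. By (1), the vector of all $e_i(\lceil kh\delta^{-2}\rceil)/\delta$ converges in law to the nondegenerate Gaussian vector of all $y_i(kh)$. If independent $\mathcal N(0,s^2I)$ noise is added to both, the convergence is in total variation. Letting $s=s(\delta)$ tend to zero slowly gives convergence in total variation to the unperturbed limit.

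The strategy perturbs its rescaled estimates in this way and multiplies them by $kh$. It fills the grid intervals with independent Brownian bridges of covariance $\Sigma_i$, and gives the resulting paths to the rule in place of the $W_i$. It takes a new batch of measurements whenever a run enters a new interval. By invariance, the offsets $H_iX/\delta$ have no effect.

When the rule ends, each actual rescaled error differs from the simulated one by the perturbation and by the oscillation of $y_i$ over one grid interval. Both vanish in probability as $\delta\to0$ and then $h\to0$. The conditions in (11) are open, so (6) gives (10). If $D>\delta$ at this point, the strategy samples the agents in turn until $D\le\delta$. ∎

### B. Stopping Rule and Control Policy

The basic task is for a set $S$ of agents to close a *gap*

$$g=z+\sum_{i\in S}Q_iy_i(t_i)\in E.$$

Here the ranges of the matrices $Q_i$ span $E$, and $z$ is independent of $(W_i)_{i\in S}$.

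A *splitting* is a choice of subspaces $F_i\subseteq\mathbb R^{d_i}$ such that each $g\in E$ is uniquely of the form $\sum_iQ_ig_i$ with $g_i\in F_i$. With $P_i$ the orthogonal projection onto $F_i$, associate to it the covariances

$$\Sigma_i=P_i+\eta^2(I-P_i).\tag{12}$$

**Lemma 3.** *There are rules with the following properties. They use only the gap and increments of the $y_i$, and they end with all $t_i\le\tau$.*

*(a) If $|S|=1$ and $\dim E\le2$, then for any covariance and any $\tau,\epsilon>0$, one can achieve $\mathbb P(|g|<\epsilon)>1-\epsilon$.*

*(b) The same conclusion holds under (12) if all $\dim F_i\le1$ and $\eta$ is below a threshold depending only on the $Q_i$ and $F_i$.*

*(c) Let $k=\sum_i(\dim F_i-2)_+$ and $\gamma>0$, and assume (12) with $\eta$ small enough. For every $\epsilon>0$ and all small $\tau$, one can achieve $\mathbb P(|g|<\epsilon\mid z)\ge\tau^{(k+\gamma)/2}$ on $\{|z|\le1\}$.*

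*Proof.* (a) By time inversion, $u\mapsto Q_iy_i(1/u)$ is a nondegenerate Brownian motion in $E$. It visits every ball at arbitrarily large times. Start the agent at a sufficiently small time $\tau'$, and stop when $|g|\le\epsilon/2$ or at time $\tau$.

For (b) and (c), note that given $y_i(1)$, the process $u\mapsto y_i(1/(1-u))$ is a Brownian bridge to $0$ on $[0,1]$. The window $t\in[1,2]$ corresponds to $u\le1/2$. There, the bridge has a density with respect to free Brownian motion that is a positive continuous function of $(y_i(1),y_i(2))$. We first compute with free motions.

(b) In a *sweep*, write the current gap as $\sum_iQ_ig_i$. Run each agent until the $F_i$-component of its increment equals $-g_i$. The duration $u_i$ of this run satisfies $\mathbb Eu_i^{1/4}=C|g_i|^{1/2}$.

The new gap $g'$ comes only from the components orthogonal to the $F_i$, which are independent of the durations. Thus, for small $\eta$,

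$$\mathbb E\big[|g'|^{1/2}\mid g\big]\le C\eta^{1/2}\sum_i\mathbb Eu_i^{1/4}\le\tfrac12|g|^{1/2}.$$

Repeated sweeps drive the gap to zero almost surely, and their total duration $U$ satisfies $\mathbb EU^{1/4}\le C|g|^{1/2}$. So $U<1/2$ with positive probability when the initial gap is small.

Return to the processes $y_i$. Let $\mathcal E_j$ be the event that, when all agents start at time $2^{-j}$, all sweeps are completed by time $2^{1-j}$ and the gap tends to zero. For $z=0$, equivalence of laws and Brownian scaling give $\mathbb P(\mathcal E_j)=\mathbb P(\mathcal E_0)>0$. By Blumenthal's zero-one law, infinitely many $\mathcal E_j$ occur almost surely.

A general $z=\sum_iQ_iz_i$ amounts to adding the drift $z_i$ to $W_i$. This preserves null sets on bounded time intervals, so the same conclusion holds.

Now choose finitely many of these windows inside $(0,\tau]$, and a finite number of sweeps, so that with probability above $1-\epsilon$ some window yields $|g|<\epsilon$. Try the windows in increasing order of time and stop at the first success.

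(c) Use only the window $[\tau/2,\tau]$, rescaled to $[1,2]$. The offset becomes $z\sqrt{\tau/2}$ and the tolerance becomes $\epsilon\sqrt{\tau/2}$. With probability bounded below, all $|y_i(1)|\le1$ and the initial gap is at most $1/2$.

Suppose $|g|\le s$. Give each agent time $s^2$ to bring the $F_i$-component of its increment within $\eta s$ of $-g_i$. By the standard estimates for Brownian motion hitting a ball, it succeeds with probability at least $c\,\eta^{(\dim F_i-2)_+}/\log(1/\eta)$. Independently, with probability at least $1/2$, all orthogonal components stay below $C\eta s$ for this time. The new gap is therefore at most $C_1\eta s$ with probability at least

$$\pi_\eta=c\,\eta^k/\log^K(1/\eta),$$

where $c$ and $C_1$ do not depend on $\eta$.

Take $C_1\eta\le1/2$ and iterate from $s=1/2$, stopping at the first failure. Each agent uses total time at most $1/3$. The tolerance is reached after $\log(\tau^{1/2})/\log(C_1\eta)+O(1)$ successful sweeps.

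On this event the final displacements are bounded. With conditional probability bounded below, the free motions are still in a fixed bounded set at $u=1/2$, and then the bridge density is bounded below. The success probability is thus at least $c_{\eta,\epsilon}\,\tau^{k_\eta/2}$, where $k_\eta=\log\pi_\eta/\log(C_1\eta)$. Since $k_\eta\to k$ as $\eta\to0$, the claim follows. ∎

Suppose a block $S$ was peeled from $A$. Extend a basis of the checks of $A\setminus S$ to a basis of the checks of $A$. The $r_A(S)$ new checks form the *gap of the block*. For $T\subseteq S$, the agents in $T$ move this gap in a space of dimension $r_A(T)$.

A block of the first kind falls under Lemma 3(a). A block of the second kind has a splitting with all $\dim F_i\le1$, by (9). It falls under Lemma 3(b) when its covariances are given by (12). This leads to the following rule.

1) **Control Policy:** Sample the core for a fixed time, long enough that its checks have norm below $\epsilon$ with probability above $1-\epsilon$. Then take the blocks in reverse order of removal, and close the gap of each by Lemma 3.

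2) **Stopping Time:** Stop when the last block is finished.

A block does not alter the checks handled before it. Together, these checks form a basis of the checks of $\mathcal U$. Hence, for any $\tau>0$ and all small $\epsilon$, the rule ends with

$$\mathbb P(D<1)\ge1-(K+1)\epsilon,\qquad t_i\le\tau\ \text{ for every agent outside the core}.\tag{13}$$

## IV. PERFORMANCE ANALYSIS

The first two theorems assume (1) and (3).

**Theorem 1.** *(a) Suppose the core determines $a$. For every $\kappa\ge1$ there are $C,\beta>0$, depending only on $(H_i)$, $a$ and $\kappa$, such that*

$$p_a(L)\le CL^{-\beta}\qquad(L\ge1)$$

*whenever every $\Sigma_i$ has condition number at most $\kappa$.*

*(b) Suppose the core does not determine $a$. Then there are covariances $\Sigma_i\succ0$ for which $p_a(L)=1$ for every $L$. In the subset model this holds for all covariances.*

In the subset model, therefore, agreement certifies $X_j$ if and only if a core agent observes it. To measure the strength of the certificate, define

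$$f(A)\triangleq\rho(A)-2|A|,\qquad\nu(a)\triangleq\max_{A\subseteq\mathcal U}f(A)-\max_{B\text{ not determining }a}f(B).\tag{14}$$

**Theorem 2.** *For all covariances, $p_a(L)\le L^{-\nu(a)+o(1)}$ as $L\to\infty$. This remains true if the sample sizes $n_i\ge n_0$ are chosen after seeing the entire data streams. Conversely, for every $\gamma>0$ there are covariances for which $p_a(L)\ge L^{-\nu(a)-\gamma}$ for all large $L$.*

Theorem 1(a) applies to many networks with $\nu(a)=0$, where the upper bound of Theorem 2 says nothing. Its proof rests on the next result. Call positive semidefinite matrices $M_i$ *$q$-balanced* if there is an invertible matrix $R$ with

$$\operatorname{tr}(RM_iR^T)>q\,\lambda_{\max}(RM_iR^T)\quad\text{for all }i.$$

**Theorem 3.** *Let $V_1,\dots,V_K\subseteq\mathbb R^d$ be subspaces and let $q\ge2$ be an integer. Every family of positive semidefinite matrices with $\operatorname{ran}M_i=V_i$ is $q$-balanced if and only if*

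$$\dim V_i>q\ \text{ for all }i,\qquad\dim V_S>(q-1)|S|\ \text{ for all nonempty }S.\tag{15}$$

When every $V_i=\mathbb R^d$, this is [11, Theorem 1] together with its sharpness.

An *adaptive walk* chooses one of the step laws $\mu_1,\dots,\mu_K$ at each time, based on its past. Call the laws *recurrent* if there is a ball that, from every starting point, some adaptive walk enters almost surely.

**Theorem 4.** *Let $V_1,\dots,V_K$ span $\mathbb R^d$. The following are equivalent.*

*(i) No centered laws with finite third moments and covariance ranges $V_1,\dots,V_K$ are recurrent.*

*(ii) For some nonzero linear map $\Lambda$, the nonzero members of the list $\Lambda V_1,\dots,\Lambda V_K$ satisfy (15) with $q=2$.*

### A. Proof of Theorem 3

Assume (15). Write $M_i=L_iL_i^T$, with $L_i$ of full column rank $\dim V_i$. Setting $P=R^TR$, we need $P\succ0$ such that

$$\Psi_i(P)\triangleq\operatorname{tr}(L_i^TPL_i)\,I-qL_i^TPL_i\succ0\quad\text{for all }i.$$

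Suppose there is no such $P$. Then the linear space of tuples $(P,\Psi_1(P),\dots,\Psi_K(P))$, with $P$ symmetric, misses the open cone of positive definite tuples. By separation, there are positive semidefinite $B_0,\dots,B_K$, not all zero, with

$$B_0+\sum_{i=1}^KL_iT_iL_i^T=0,\qquad T_i\triangleq(\operatorname{tr}B_i)I-qB_i.$$

In particular, $B_i\ne0$ for some $i\ge1$. Splitting each $T_i$ into its positive and negative parts gives

$$\sum_iL_iT_i^+L_i^T\preceq\sum_iL_iT_i^-L_i^T.\tag{16}$$

If $B_i\neq0$, then $\operatorname{tr}T_i=(\dim V_i-q)\operatorname{tr}B_i>0$. So the left side of (16) is nonzero, and $S\triangleq\{i:T_i^-\ne0\}$ is nonempty.

For $i\in S$, some eigenvalue of $B_i$ exceeds $\operatorname{tr}B_i/q$. At most $q-1$ eigenvalues can then be greater than or equal to $\operatorname{tr}B_i/q$. Hence the span $N_i$ of the eigenvectors of $T_i$ with nonpositive eigenvalues has dimension at most $q-1$.

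Put $Y=\sum_{i\in S}L_iN_i$. The right side of (16) has range in $Y$, so $L_i\operatorname{ran}T_i^+\subseteq Y$ for every $i$. For $i\in S$ it follows that

$$V_i=L_i\big(\operatorname{ran}T_i^+\oplus N_i\big)\subseteq Y.$$

Therefore $\dim V_S\le(q-1)|S|$, contradicting (15).

For necessity, a matrix of rank at most $q$ has trace at most $q\lambda_{\max}$, so the first condition is needed. If the second fails, take a minimal violating set $S$. By (9), $V_S$ has a basis with at most $q-1$ vectors assigned to each $V_i$, $i\in S$. Let $M_i$ be the sum of $vv^T$ over the vectors assigned to $i$, plus $\epsilon$ times the orthogonal projection onto $V_i$.

Given $R$, scale it so that $\max_v|Rv|=1$ over the basis. The index $i$ owning a maximizer satisfies $\lambda_{\max}(RM_iR^T)\ge1$ and $\operatorname{tr}(RM_iR^T)\le q-1+C\epsilon$, with $C$ independent of $R$. For small $\epsilon$, the family is not $q$-balanced. ∎

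### B. Proof of Theorem 1

For (b), apply Lemma 2 to the rule in (13), with $B$ the core, and let $\tau,\epsilon\to0$. In the subset model, Lemma 1 shows that only Lemma 3(a) is used, so the covariances are arbitrary.

For (a), let $A$ be the core, $Q_i=Q_i^A$, $M_i=Q_i\Sigma_iQ_i^T$ and $\sigma_i^2=\operatorname{tr}\Sigma_i$. By (5), (8) and Theorem 3, the basis of checks can be chosen so that, for some $\alpha\in(0,1]$,

$$\operatorname{tr}M_i>(2+2\alpha)\lambda_{\max}(M_i)\qquad(i\in A).\tag{17}$$

This condition is open and is unaffected by rescaling any $\Sigma_i$. The matrices $\Sigma_i/\sigma_i^2$ range over a compact set. Hence finitely many bases and a single $\alpha$ serve for all covariances with condition numbers at most $\kappa$. In the rest of this proof, $C$ and $c$ depend only on $(H_i)$, $a$ and $\kappa$.

Define the normalized sample sizes $m_i\triangleq n_i\delta^2/\sigma_i^2$.

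**Lemma 4.** *Fix a nonempty $S\subseteq A$ and $N,r>0$, and let $Z=\sum_{i\in S}Q_i\bar\xi_i(n_i)$. Uniformly over strategies, as $\delta\to0$,*

$$\mathbb P\big(\text{at some time, }|Z|\le r\delta\text{ and }m_i\le N\text{ for all }i\in S\big)\le C(r^2N)^{\alpha/2}+o(1).$$

*Only times after the initial sample are counted.*

*Proof.* Put $b=r\delta$, $w(z)=(b^2+|z|^2)^{1/2}$ and $\phi=w^{-\alpha}$. By (17),

$$\operatorname{tr}(M_i\nabla^2\phi)\le-\alpha w^{-\alpha-2}\big(\operatorname{tr}M_i-(2+\alpha)\lambda_{\max}(M_i)\big)\le-c\sigma_i^2w^{-\alpha-2}.$$

When agent $i\in S$ takes its $n$th measurement, $Z$ moves by $Q_i(\xi_i(n)-v)/n$, where $v=\bar\xi_i(n-1)$. By Taylor's theorem, the conditional mean increment of $\phi(Z)$ is at most

$$\frac{C|v|}{n\,w^{\alpha+1}}-\frac{c\sigma_i^2}{n^2w^{\alpha+2}}+\frac{C|v|^2}{n^2b^{\alpha+2}}+\frac{C(\mathbb E|\xi_i|^3+|v|^3)}{n^3b^{\alpha+3}}.\tag{18}$$

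The first two terms have a positive sum only if $w\ge c\sigma_i^2/(n|v|)$. Their sum is therefore at most $C\sigma_i^{-2\alpha-2}n^\alpha|v|^{2+\alpha}$. With this replacement, the bound is nonnegative and depends only on agent $i$'s own stream. It can thus be summed over all $n_0<n\le\sigma_i^2N\delta^{-2}$, whether or not the strategy takes those measurements.

Rosenthal's inequality gives $\mathbb E|v|^{2+\alpha}\le C(\sigma_i^2/n)^{1+\alpha/2}$ for large $n$. The first two terms of (18) therefore contribute at most $C(N\delta^{-2})^{\alpha/2}$ in expectation. The last two contribute $O(b^{-\alpha-3}n_0^{-2})$, which is $o(b^{-\alpha})$ by (3).

After the initial sample, $|Z|/b\to\infty$ in probability, by the central limit theorem and (3). Since $\phi\le b^{-\alpha}$, the initial mean of $\phi(Z)$ is also $o(b^{-\alpha})$.

Stop when $|Z|\le b$, or just before some $m_i$ with $i\in S$ would exceed $N$. In the first case $\phi(Z)\ge2^{-\alpha/2}b^{-\alpha}$. Optional stopping proves the lemma. ∎

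Fix $\lambda>1$ and put $N_k=\lambda^{-4(K-k)}$ for $k=0,\dots,K$. Sample means form a reverse martingale, so Doob's inequality gives

$$\mathbb P\Big(\sup_{n\ge\sigma_i^2N_k\delta^{-2}}|\bar\xi_i(n)|>\lambda N_k^{-1/2}\delta\Big)\le\lambda^{-2}.$$

Discard these events for all $i$ and $k$. Also discard the event that a remainder in (1) exceeds $\delta$ for some $n\ge n_0$. Its probability is $o(1)$ by (3).

Suppose the strategy stops while some core agent has $m_i\le N_0$. Then one of the $K$ intervals $(N_k,N_{k+1}]$ contains no $m_i$ with $i\in A$. Let $S$ be the nonempty set of core agents with $m_i\le N_k$. The checks of the core are at most $C\delta$, and the core agents outside $S$ have $m_i>N_{k+1}$. Consequently

$$\Big|\sum_{i\in S}Q_i\bar\xi_i(n_i)\Big|\le C\lambda N_{k+1}^{-1/2}\delta.$$

By Lemma 4 and a union bound over $S$ and $k$, this has probability at most $C\lambda^{-\alpha}+o(1)$.

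Otherwise all core agents have $m_i>N_0$, and so $|e_i|\le2\lambda^{2K+1}\delta$ for $i\in A$. By (7), $p_a(C\lambda^{2K+1})\le C\lambda^{-\alpha}$. This proves (a) with $\beta=\alpha/(2K+1)$. ∎

### C. Proof of Theorem 2

*Upper bound.* Write $\nu=\nu(a)$ and assume $\nu\ge1$, since otherwise there is nothing to prove. Let $A$ be an inclusion-minimal maximizer of $f$. Then $f(A)-f(B)\ge1$ for all $B\subsetneq A$, and $f(A)-f(B)\ge\nu$ if $B$ does not determine $a$. Put $Q_i=Q_i^A$ and $M_i=Q_i\Sigma_iQ_i^T$.

Partial sums of centered i.i.d. vectors with finite third moment can be coupled to Brownian motion with error $o(n^{1/3})$ almost surely [14]. By (1), (3) and time inversion, we may therefore write

$$e_i(n)/\delta=b_i(u)+o_P(1),\qquad u=1/(n\delta^2),$$

uniformly in $n\ge n_0$, where the $b_i$ are independent Brownian motions.

Let $u_i$ correspond to the final sample size of agent $i$, and put $u_*=L^2/\log^2L$. If $\{i\in A:u_i\le u_*\}$ determines $a$, then by (7) an error above $L\delta$ requires $\max_i\sup_{u\le u_*}|b_i(u)|>cL$. This has probability at most $Ce^{-c\log^2L}$. It remains to bound the probability that some vector $(u_i)_{i\in A}$ satisfies

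$$\Big|\sum_{i\in A}Q_ib_i(u_i)\Big|\le C,\qquad\{i\in A:u_i\le u_*\}\text{ does not determine }a.\tag{19}$$

Consider a cell $\prod_i[k_i,k_i+1]$, with integers $k_i\ge0$. The oscillations of the $b_i$ on the cell have Gaussian tails and are independent of the values $b_i(k_i)$. A Gaussian vector in $\mathbb R^d$ with covariance $\Gamma$ lies in a given ball of radius $R\ge1$ with probability at most $CR^d\det(I+\Gamma)^{-1/2}$. Conditioning on the oscillations, the cell contains a solution with probability at most

$$C\det\Big(I+\sum_ik_iM_i\Big)^{-1/2}.\tag{20}$$

Group the cells by the integers $l_i\ge0$ with $2^{l_i}\le k_i+1<2^{l_i+1}$. For $j\ge1$ put $B_j=\{i\in A:l_i<j\}$. The group contains $2^{\sum_j|A\setminus B_j|}$ cells.

By (5), the matrix in (20) has at least $\rho(A)-\rho(B_j)$ eigenvalues above $c2^j$, for each $j$. Its determinant is therefore at least $c\,2^{\sum_j(\rho(A)-\rho(B_j))}$. The whole group contributes at most

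$$C\,2^{-\frac12\sum_{j\ge1}(f(A)-f(B_j))}.$$

Put $J=\lfloor\log_2u_*\rfloor$ and $l=\max_il_i$. If the group contains a solution of (19), then $B_j$ does not determine $a$ for $j\le J$. In particular $l\ge J$. Moreover, $B_j\ne A$ for $j\le l$. The probability of (19) is thus at most

$$C\sum_{l\ge J}(l+1)^K\,2^{-\nu J/2-(l-J)/2}=L^{-\nu+o(1)}.$$

The argument covers all sample sizes at once, so it allows them to be chosen with hindsight.

*Lower bound.* Let $B$ attain the second maximum in (14), and put $S=\mathcal U\setminus B$. Extend a basis of the checks of $B$ to one of $\mathcal U$, and let the new checks form a gap in a space $E$. By (5) and (9), taking at most two vectors from the range of each agent in $S$ gives an independent set that falls short of a basis of $E$ by

$$\max_{T\subseteq S}\big(\rho(\mathcal U\setminus T)-\rho(B)-2|S\setminus T|\big)=\max_{A'\supseteq B}f(A')-f(B)\le\nu.$$

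Completing it to a basis with further vectors from these ranges gives a splitting with $\sum_i(\dim F_i-2)_+\le\nu$. Give the agents in $S$ the covariances (12).

Sample $B$ until a fixed time at which, with probability at least $1/2$, its checks have norm below $\epsilon$ and the offset satisfies $|z|\le1$. Then apply Lemma 3(c) with $\gamma/2$ and $\tau=L^{-2}$. For a small fixed $\epsilon$, this gives $\mathbb P(D<1)\ge\frac12L^{-\nu-\gamma/2}$. Lemma 2 yields $p_a(L)\ge cL^{-\nu-\gamma/2}$ for large $L$. ∎

### D. Proof of Theorem 4

Assume (ii). By Theorem 3, after composing $\Lambda$ with an invertible map, each nonzero projected covariance satisfies $\operatorname{tr}M>2\lambda_{\max}(M)$. For finitely many centered laws with finite third moments and this property, the function $\min\{|z|^{-\alpha},r_0^{-\alpha}\}$ is superharmonic for suitable $\alpha,r_0>0$ [10, Lemma 2.2 and (2.8)]. The Taylor expansion proving this does not use invertibility of the covariances. From a point $x$ with $|\Lambda x|$ large, every adaptive walk therefore enters a given ball with probability $O(|\Lambda x|^{-\alpha})$. This proves (i).

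Now assume (ii) fails. Put $Y_0=\{0\}$. Given $Y_{k-1}\ne\mathbb R^d$, let $\Lambda$ be the orthogonal projection onto $Y_{k-1}^\perp$. The nonzero images $\Lambda V_i$ violate (15) with $q=2$. Choose among them a block $S_k$ that is either one index with $\dim\Lambda V_i\le2$, or a minimal nonempty set with $\dim\Lambda V_{S_k}\le|S_k|$. Put $E_k=\Lambda V_{S_k}$ and $Y_k=Y_{k-1}\oplus E_k$.

This gives disjoint blocks and a decomposition $\mathbb R^d=\bigoplus_kE_k$. Steps from $S_k$ do not change the components in $E_{k'}$ for $k'>k$. Treating the blocks in reverse order, it suffices to choose laws with which $S_k$ can bring the $E_k$-component $g$ into a fixed ball.

For a block of the first kind, use the uniform law on the unit ball of $V_i$. The projected walk is centered, has a density and has dimension at most two, so it visits every ball.

For a block of the second kind, (9) gives vectors $v_i\in V_i$, at most one per index, whose images form a basis of $E_k$. Use the steps $\pm v_i+\eta\zeta_i$, where the sign is fair and $\zeta_i$ is independent and uniform on the unit ball of $V_i$. For small $\eta$ the signs can be read from the steps.

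Write $g=\sum_ig_i\Lambda v_i$, and use law $i$ until its signs sum to $-\lfloor g_i\rfloor$. The number of steps $u_i$ satisfies $\mathbb Eu_i^{1/4}\le C(1+|g_i|)^{1/2}$ and is independent of the $\zeta_i$. After one such sweep,

$$\mathbb E\big[|g'|^{1/2}\mid g\big]\le C+C\eta^{1/2}|g|^{1/2}.$$

For small $\eta$, the drift of $|g|^{1/2}$ per sweep is at most $-1$ outside a fixed ball. That ball is therefore reached almost surely, and (i) fails. ∎

## V. EXAMPLES

*Replication.* Suppose $K\ge2$ agents all observe the same $m$ parameters. Agreement certifies them if and only if $m\ge3$, and $\nu=(m(K-1)-2K)_+$. Two agents that agree on three numbers provide a certificate. No number of agents that agree on two numbers does.

*Lockstep sampling.* Agents that are always sampled together form a single agent in this model. If the whole network is sampled this way, every parameter is certified when $\rho(\mathcal U)\ge3$. The four-agent network of [1, Sec. V] has $\rho(\mathcal U)=3$ and an empty core. Agreement thus certifies all six of its parameters under lockstep sampling, and none when the agents are controlled separately.

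*Graphs.* Place agents at the vertices of a graph and one parameter on each edge. The core is then the usual 3-core of the graph.

- A finite square grid unravels from its corners. No parameter is certified, although interior agents take part in four checks.
- On a torus every parameter is certified, even though $\nu=0$.
- In a large Erdős–Rényi graph, with high probability, the 3-core is empty below a critical mean degree of about $3.35$ and contains a positive fraction of the vertices above it [15]. Certified parameters appear at the same threshold.

## VI. CONCLUSION

For asymptotically linear local estimators and a vanishing tolerance, this paper has identified the quantities for which consistency across agents implies reliability under every sampling strategy and all covariances. They are exactly those that the core of the network can estimate. When agents observe subsets of the parameters, the answer is the same for every choice of covariances. The worst tail exponent over covariances is the integer (14).

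Two finer questions remain open. One is the exact exponent for a given set of covariances. The other is, for general linear observations, which particular covariances allow a certificate outside the core.
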